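# Complements, Concepts, and Extremal Distances

Claude

*Autonomous unpublished manuscript*

**Abstract**

Rice and Siff attached a distance to every formal context and used it to characterize the square reduced contexts in which every set of objects is an extent. With $n$ objects, these are the contexts in which distinct objects are always $2/n$ apart. Their proof combines a binomial count, a system of linear equations, and a divisibility argument.

We replace all three by one observation: $2/n$ is the *least possible* distance between incomparable subsets of an $n$-element set, and the case of equality determines the context. We also

- show that the context need not be reduced when $n\ge 3$,
- identify the one exception to the original statement, at $n=1$,
- shorten the proof that their clustering algorithm terminates.

## 1 Introduction

A table of objects and attributes can be studied through its lattice of concepts or through the distances between its rows. Rice and Siff [10] showed that in one case the distances determine the lattice: a single condition on pairs of objects is equivalent to the lattice being the full power set ([10], Theorem 4.1).

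Our main contribution is a simpler proof of this characterization. We treat it as the main theorem of [10] because it is the only theorem there that is labelled a main result (of its section), and it has the longest proof. Two other theorems are also central to that paper, the pseudometric property and the termination of the clustering algorithm, so we prove them as well. For the pseudometric property we do not improve on the best known proof, which is Gilbert's [5]. We give a short form of his argument.

Section 2 fixes notation, and Section 3 introduces the distances. Section 4 proves the characterization (Theorem 4.1), using nothing from the earlier sections except definitions, and then weakens its hypothesis (Proposition 4.3). Section 5 proves termination (Theorem 5.1). Section 6 compares the proofs with the original ones, Section 7 credits earlier work, and Section 8 gives examples.

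## 2 Contexts and Extents

We use the notation of [10]. A *context* is a relation $R\subseteq\mathcal O\times\mathcal A$ between non-empty finite sets of objects and attributes. For $X\subseteq\mathcal O$ and $Y\subseteq\mathcal A$, put

$$\sigma_R(X)=\{a\in\mathcal A\mid (x,a)\in R\text{ for all }x\in X\},$$
$$\tau_R(Y)=\{x\in\mathcal O\mid (x,a)\in R\text{ for all }a\in Y\}.$$

We call $\sigma_R(x)=\sigma_R(\{x\})$ the *row* of $x$, and $\tau_R(a)=\tau_R(\{a\})$ the *column* of $a$.

Let $cl_R=\tau_R\circ\sigma_R$. The fixed points of $cl_R$ are the *extents*. They form a subfamily $\mathit{Extents}(R)$ of the power set $\mathcal P(\mathcal O)$. Both $\sigma_R$ and $\tau_R$ reverse inclusion, and $X\subseteq\tau_R(\sigma_R(X))$ and $Y\subseteq\sigma_R(\tau_R(Y))$. Hence $\sigma_R\circ cl_R=\sigma_R$, so $cl_R(X)$ is an extent containing $X$.

A context is *strongly-well-formed* if no object's row is contained in another object's row. It is *reduced* if the same also holds for the columns. It is *contranominal* if there is a bijection $x\mapsto a_x$ from $\mathcal O$ to $\mathcal A$ such that

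$$(y,a_x)\in R\iff y\ne x.$$

## 3 Distance Functions

The *Jaccard distance* between finite sets $P$ and $Q$ is

$$\rho(P,Q)=\frac{|P\,\Delta\,Q|}{|P\cup Q|},\qquad \rho(\emptyset,\emptyset)=0,$$

where $\Delta$ is the symmetric difference. It gives distances between sets of objects and between objects:

$$\rho_R(S,T)=\rho(\sigma_R(S),\sigma_R(T)),\qquad \delta_R(x,y)=\rho_R(\{x\},\{y\}).$$

**Theorem 3.1** ([10], Theorem 3.3) *Both $\rho_R$ and $\delta_R$ are pseudometrics, and the restriction of $\rho_R$ to $\mathit{Extents}(R)$ is a metric.*

**Proof** (after [5]; see also [1], Proposition 2). The function $\rho$ is non-negative and symmetric, and it vanishes exactly on equal pairs. For the triangle inequality, take finite sets $P,Q,W$, where we may assume $P\ne Q$, and let $U=P\cup Q\cup W$. An element of $U$ that is in neither $P\,\Delta\,W$ nor $W\,\Delta\,Q$ lies in all three sets. So these two differences cover $U\setminus(P\cap Q)$, and

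$$\rho(P,Q)\le 1-\frac{|P\cap Q|}{|U|}\le\frac{|P\,\Delta\,W|+|W\,\Delta\,Q|}{|U|}\le\rho(P,W)+\rho(W,Q).$$

Thus $\rho$ is a metric, and $\rho_R$ and $\delta_R$ are pseudometrics. If extents $S,T$ satisfy $\rho_R(S,T)=0$, then $\sigma_R(S)=\sigma_R(T)$, and applying $\tau_R$ gives $S=T$. □

## 4 Power Set Contexts

Theorem 4.1 of [10] is the equivalence of (a), (b) and (c) below for reduced contexts. We need only the row half of that hypothesis. Condition (d) is added to organize the proof. The original statement does not exclude $n=1$, but it fails there, and Example 8.1 settles that case.

**Theorem 4.1** *Let $R$ be strongly-well-formed, with $|\mathcal O|=|\mathcal A|=n\ge2$. Then these conditions are equivalent:*

(a) $\mathit{Extents}(R)=\mathcal P(\mathcal O)$.

(b) $\delta_R(x,y)=2/n$ *for all distinct $x,y\in\mathcal O$.*

(c) *For all $S,T\subseteq\mathcal O$,*

$$\rho_R(S,T)=\begin{cases}\dfrac{|S|+|T|-2|S\cap T|}{n-|S\cap T|}&\text{if }S\cap T\ne\mathcal O,\\[2mm] 0&\text{otherwise.}\end{cases}$$

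(d) *$R$ is contranominal.*

Figure 1 shows the case $n=3$. Any two rows differ in as few places as incomparable rows can, and their union is as large as it can be.

| | $a_1$ | $a_2$ | $a_3$ |
|---|---|---|---|
| **1** | 0 | 1 | 1 |
| **2** | 1 | 0 | 1 |
| **3** | 1 | 1 | 0 |

Fig. 1.

The following lemma shows that the distance $2/n$ forces both features.

**Lemma 4.2** *Let $P$ and $Q$ be subsets of an $n$-element set $\mathcal A$, neither containing the other. Then $\rho(P,Q)\ge 2/n$, and equality implies $|\mathcal A\setminus P|=1$.*

**Proof.** We have

$$\rho(P,Q)=\frac{|P\setminus Q|+|Q\setminus P|}{|P\cup Q|}\ge\frac{1+1}{n}.$$

Equality requires $P\cup Q=\mathcal A$ and $|Q\setminus P|=1$. Then $\mathcal A\setminus P=Q\setminus P$ has one element. □

**Proof of Theorem 4.1.**

(b) ⇒ (d). Apply Lemma 4.2 to the row of $x$ and any other row. It shows that $x$ lacks exactly one attribute $a_x$. Distinct objects have distinct rows, so the $n$ attributes $a_x$ are distinct and exhaust $\mathcal A$.

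(a) ⇒ (d). Since $x\notin cl_R(\mathcal O\setminus\{x\})$, some attribute $a_x$ is shared by all the other objects but not by $x$. Its column is $\mathcal O\setminus\{x\}$, so again the $n$ attributes $a_x$ are distinct and exhaust $\mathcal A$.

(d) ⇒ (a) and (c). Identify $a_x$ with $x$. Then $\sigma_R$ and $\tau_R$ both send a set $S$ to its complement $S^c$. Hence $cl_R$ is the identity, which is (a). If $S\cap T\ne\mathcal O$, then

$$\rho_R(S,T)=\frac{|S^c\,\Delta\,T^c|}{|S^c\cup T^c|}=\frac{|S\,\Delta\,T|}{n-|S\cap T|},$$

and otherwise $S=T$ and the distance is $0$. This is (c).

(c) ⇒ (b). Take $S=\{x\}$ and $T=\{y\}$. □

This completes the proof of the main theorem. With a little more work, its hypothesis on the rows can be removed.

**Proposition 4.3** *For $n\ge3$, conditions (a)–(d) are equivalent for every context with $|\mathcal O|=|\mathcal A|=n$.*

**Proof.** The hypothesis on the rows was used only in (b) ⇒ (d), so assume (b). Write $P_x=\sigma_R(x)$, and for $x\neq y$ put $h_{xy}=|P_x\,\Delta\,P_y|$. Then $h_{xy}>0$ and $|P_x\cup P_y|=nh_{xy}/2\le n$, so $h_{xy}\in\{1,2\}$.

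For three distinct objects, each attribute contributes $0$ or $2$ to $h_{xy}+h_{yz}+h_{xz}$, so this sum is even. If the value $1$ occurs, there is therefore a triple with $h_{xy}=h_{yz}=1$ and $h_{xz}=2$. The sets $P_x\cup P_y$ and $P_y\cup P_z$ then have $n/2$ elements each and together cover $\mathcal A$, so they are disjoint. This gives $P_y=\emptyset$ and $\delta_R(x,y)=1\ne2/n$, a contradiction.

Hence any two rows cover $\mathcal A$ and differ in exactly two places. The numbers $t_x=|\mathcal A\setminus P_x|$ thus satisfy $t_x+t_y=2$ for all $x\ne y$. As there are at least three objects, every $t_x$ equals $1$. The rows are distinct, so (d) follows. □

## 5 Clustering Algorithm

The algorithm of [10] maintains a worklist of extents, beginning with $\mathbf C_1=\{cl_R(\{x\})\mid x\in\mathcal O\}$. While $|\mathbf C_k|>1$, let $\mathbf E_k$ consist of all pairs of distinct members of $\mathbf C_k$ at the least $\rho_R$-distance, and let $\mathbf V_k$ consist of the extents that occur in these pairs. The update is

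$$\mathbf L_k=\{cl_R(C\cup C')\mid (C,C')\in\mathbf E_k\},\qquad \mathbf C_{k+1}=(\mathbf C_k\setminus\mathbf V_k)\cup\mathbf L_k.$$

Because all tied pairs are joined, the worklist need not get shorter. It does decrease when read as a binary number.

**Theorem 5.1** ([10], Theorem 5.3 and Lemma 5.1) *Every iteration has $\mathbf C_k\setminus\mathbf C_{k+1}\ne\emptyset$, and no worklist occurs twice. The algorithm stops with the worklist $\{\mathcal O\}$.*

**Proof.** List all extents in order of non-decreasing size. Encode a worklist by its string of membership bits, with the first bit most significant.

Let $D$ be the earliest member of $\mathbf V_k$ in the list. Each member of $\mathbf L_k$ contains two distinct members of $\mathbf V_k$. It therefore properly contains one of them, and so comes after $D$. Thus iteration $k$ changes the bit of $D$ from $1$ to $0$ and changes no earlier bit. It follows that $D\in\mathbf C_k\setminus\mathbf C_{k+1}$ and that the code, a non-negative integer, strictly decreases. So no worklist repeats, and the algorithm stops.

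Finally, $\mathbf C_1$ covers $\mathcal O$, and each member of $\mathbf C_k$ is contained in a member of $\mathbf C_{k+1}$. The last worklist is therefore a cover with one member, which must be $\mathcal O$. □

## 6 Discussion

The original proof of Theorem 4.1 has two substantial parts.

- For (b) ⇒ (a), it turns the distance condition into linear equations in the sizes of rows and their intersections. It eliminates variables across three objects and uses $\gcd(n-2,n-1)=1$ to find the row sizes. The case $n=2$ is treated separately ([10], Lemma 4.3).
- For (a) ⇒ (c), it uses the incomparability of columns to match attributes with $k$-element sets of objects. This expresses $|\sigma_R(S)|$ as a binomial coefficient ([10], Lemma 4.2), which is then substituted into a rearranged formula for $\rho_R$.

Here the first part becomes the equality case of a one-line bound on two rows, valid for all $n\ge2$. The second becomes De Morgan's law. The bound also explains the constant $2/n$: among square strongly-well-formed contexts, the power set arises exactly when all objects are as close together as possible. The binomial formula of [10] has independent interest for general $k$, but the theorem does not need it.

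The original proof of termination supposes that a worklist repeats, chooses a minimal extent whose membership varies in between, and builds an infinite descending chain. Section 5 uses a single decreasing integer instead. Like the original, it gives no polynomial bound on the number of iterations.

## 7 Related Work

The three theorems above are due to Rice and Siff [10], and theirs are the only earlier proofs of Theorems 4.1 and 5.1 known to us. Their Lemma 4.3 also arrives at a contranominal context and deduces (a) by taking complements, so that step is common to both proofs. The link between contranominal contexts and Boolean lattices, which is our (a) ⇔ (d), is standard in concept analysis ([4], [7]). Our contribution to Theorem 4.1 is to treat (b) as an extremal condition and to derive (c) directly from (d).

The metric property of $\rho$ goes back to Marczewski and Steinhaus [9]. Later proofs include those of Levandowsky and Winter [8], Gilbert [5] and Kosub [6], and one through min-wise independent permutations [2]. Bădică and Bădică [1] extend Gilbert's argument to modular valuations on lattices. The display in the proof of Theorem 3.1 is their chain of inequalities, specialized to sets.

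The binary code in Section 5 is a finite instance of the multiset ordering that Dershowitz and Manna [3] use to prove termination.

## 8 Examples

**Example 8.1** For $n=1$ there are two contexts. Both are reduced, and both satisfy (b) vacuously. The empty relation is contranominal, and the proof of (d) ⇒ (a) and (c) applies to it unchanged. For $R=\mathcal O\times\mathcal A$, the only extent is $\mathcal O$, so (a) fails. Also $\rho_R(\emptyset,\mathcal O)=0$, whereas (c) requires $1$. By Theorem 4.1, this is the only exception to the statement printed in [10].

**Example 8.2** Let $\mathcal O=\{1,2\}$ and $\mathcal A=\{a,b\}$, with rows $\sigma_R(1)=\emptyset$ and $\sigma_R(2)=\{a\}$. Then $\delta_R(1,2)=1=2/n$, but $\{1\}$ is not an extent. So Proposition 4.3 does not extend to $n=2$.

**Example 8.3** For the context in Figure 1, the successive worklists are the three singletons, the three pairs, and $\{\mathcal O\}$. Their sizes are $3,3,1$, while their codes $01110000$, $00001110$, $00000001$ decrease at every step.
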